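# Sharp limits on choosing the weight of the Gibbs posterior from data under Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gibbs posterior of an inverse problem depends on a weight $W$ for the loss. Zou, Mukherjee, Antil and Aquino asked whether $W$ can be chosen from the data alone. We answer this question for the squared loss, a parameter drawn from the prior, and $D$ observations with i.i.d. Gaussian noise of unknown variance. The error is the total variation distance to the Bayesian posterior at the true variance.

If the noise-free data have a finite second moment, a simple stopping rule along the tempering path has expected error $O((1+I)/\sqrt D)$, where $I$ is the expected information gain. No method improves on this rate in the worst case. In particular, we construct diffusion problems with $O(\sqrt D)$ unknowns and $I=O(\sqrt D)$ on which every method has error close to one at some noise level. If the noise-free data have a log-concave law, the same rule has mean squared error $O((1+k)/D)$, where $k\le 2I$ is the effective dimension. A matching local minimax lower bound holds for every such problem with $k\ge1$.

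## 1. Introduction

In an inverse problem, parameters $\xi\in\mathbb R^M$ are inferred from a noisy observation $d\in\mathbb R^D$ of a system response $\mathcal F(\xi)$. The Gibbs posterior [4] does this by reweighting a prior with $\exp(-Wl(\xi))$, where $l$ is a loss function. Zou, Mukherjee, Antil and Aquino [23] approximate it, for systems governed by partial differential equations, by sequential Monte Carlo (SMC) with a reduced basis surrogate. Their error bounds take $W$ as given. To select $W$, they apply a discrepancy principle to the posterior mean, which requires the mean and standard deviation of the noise. At the end of [23, Section 7] they ask whether the data alone could determine $W$, and whether features of the posterior other than its mean would help.

Our contribution is a sharp answer to the first question in a setting where the correct weight is unambiguous. With the squared loss and Gaussian noise of variance $\sigma^2$, that weight is $1/(2\sigma^2)$. We determine, up to universal constants, how well the corresponding posterior can be recovered when $\sigma$ is unknown.

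Many rules for $W$ have been proposed, based on predictive loss [11], information matching [14] or coverage [21]. Data-driven tempering is studied asymptotically in [19], and the merging of empirical Bayes with Bayes posteriors in [18]. In deterministic regularization of ill-posed problems, no rule that ignores the noise level converges in the worst case [1], although such rules can succeed on average [2].

The closest results concern estimation of the noise level. De Jonge and van Zanten [9] prove a Bernstein–von Mises theorem for $\sigma$ in nonparametric regression, under conditions on the prior and the regression function. Comminges, Collier, Ndaoud and Tsybakov [8] study minimax estimation of $\sigma$ in the presence of a sparse signal. One of our examples borrows from that literature the idea that a sparse signal can imitate extra noise. To our knowledge, earlier work gives no matching finite-sample bounds for the resulting posterior, either for general priors and forward maps or for general log-concave priors.

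The rule we analyze increases $W$ until $2W$ times the posterior average of the loss first reaches $D$. The underlying equation is classical. It is the stationarity condition for the evidence [15] and the fixed point equation of the EM algorithm [10]; see also [13]. Selecting the noise level along an SMC path is proposed in [22]. Our new results are the following guarantees and lower bounds, in which $\xi$ is drawn from the prior and the error is measured in total variation.

1. For every prior and forward map with $\mathbb E|\mathcal F(\xi)|^2<\infty$, the expected error is at most $C(1+I)/\sqrt D$, where $I$ is the mutual information between $\xi$ and $d$ (Theorem 3.2).
2. If $\mathcal F(\xi)$ has a log-concave law, the mean squared error is at most $C(1+k)/D$, where $k$ is the effective dimension (Theorem 4.5). For *each* such problem with $k\ge1$, every method has mean squared error at least $ck/D$ at one of three neighboring noise levels (Theorem 4.6).
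3. Without log-concavity, the first rate is optimal in the worst case (Theorem 5.2 and Corollary 5.3). Over problems with information gain at most $\mathcal I\ge2$, the worst-case error can tend to zero as $D\to\infty$ exactly when $D/\mathcal I^2\to\infty$. Over log-concave problems the condition is $D/\mathcal I\to\infty$.

We also show that the rule of [23] is inconsistent in the Gaussian location model, although it is given the true noise level (Proposition 5.4). Our upper bounds use exact posterior averages and require Gaussian noise. Our lower bounds allow any output distribution, so they also cover hierarchical posteriors and other losses.

## 2. Gibbs posterior with an unknown noise level

Throughout, $|\cdot|$ is the Euclidean norm, $\|\rho-\rho'\|=\sup_A|\rho(A)-\rho'(A)|$, and $\rho[f]=\int f\,d\rho$. The letters $c,C$ denote positive universal constants.

**Assumption 1.** The parameter $\xi$ has law $\rho_0$, and $X=\mathcal F(\xi)$ satisfies $\mathbb E|X|^2<\infty$. The data are $d=X+\sigma Z$, where $Z\sim\mathcal N(0,\mathrm{Id}_D)$ is independent of $\xi$. The prior $\rho_0$ and the measurable map $\mathcal F$ are known, and $\sigma>0$ is unknown.

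We use the loss $l(\xi)=|\mathcal F(\xi)-d|^2$ and index Gibbs posteriors by $\beta=2W$:
$$\rho_\beta(d\xi)\propto \exp(-\beta l(\xi)/2)\,\rho_0(d\xi).$$
The target is the Bayesian posterior $\rho^*=\rho_{1/\sigma^2}$. A *method* is a measurable map from $d$ to a probability measure $\hat\rho$. It may depend on $\rho_0$ and $\mathcal F$, but not on $\sigma$. Randomizing the output does not help, by convexity of the distance. For fixed data, the metric $h$ of [23] equals $2\|\hat\rho-\rho^*\|$.

Our method returns $\rho_{\hat\beta}$, where
$$\hat\beta=\inf\{\beta>0:\ \beta\rho_\beta[l]\ge D\}. \tag{2.1}$$
If the set is empty, we put $\hat\beta=\infty$ and return the prior. Since $\rho_\beta[l]$ is continuous and nonincreasing in $\beta$, the sequence $W_0=0$, $W_{t+1}=D/(2\rho_{2W_t}[l])$ increases to $\hat\beta/2$. Thus the rule needs only average losses along the tempering path.

Let $\mu$ be the law of $X$. The density $d\rho_\beta/d\rho_0$ is a function of $\mathcal F(\xi)$, so distances between Gibbs posteriors are unchanged when we push them forward to $\mathbb R^D$. We do so in the proofs without changing notation. Define
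$$H(x)=\tfrac12|x-d|^2,\qquad \Phi_\beta(d)=-\log\mu[e^{-\beta H}],\qquad U_\beta=\rho_\beta[H],\qquad V_\beta=\operatorname{Var}_{\rho_\beta}(H).$$
Let $m_\beta$ and $\Sigma_\beta$ be the mean and covariance of $\rho_\beta$ on $\mathbb R^D$, and put $T_\beta=\operatorname{tr}\Sigma_\beta$. Differentiating in $\beta$ and in $d$ gives
$$\partial_\beta\Phi_\beta=U_\beta,\qquad \partial_\beta U_\beta=-V_\beta,\qquad \nabla\Phi_\beta=\beta(d-m_\beta),\qquad \nabla m_\beta=\beta\Sigma_\beta. \tag{2.2}$$
In particular, $\Phi_\beta$ is concave in $\beta$ and $\nabla^2\Phi_\beta\preceq\beta\,\mathrm{Id}$. The condition in (2.1) reads $2\beta U_\beta\ge D$.

Write $\mathbb P_\beta$ and $\mathbb E_\beta$ for the joint law of $(X,d)$ and its expectation when $\sigma^2=1/\beta$. The *information gain* and the *effective dimension* are
$$I(\beta)=\mathbb E_\beta D_{KL}(\rho_\beta\|\rho_0)=\mathbb E_\beta\Phi_\beta(d)-\frac D2,\qquad k(\beta)=\beta\,\mathbb E_\beta T_\beta=\beta\,\mathbb E_\beta|X-m_\beta|^2.$$
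The I-MMSE formula [12] states that $I'(\beta)=k(\beta)/(2\beta)$. The mean squared error $k(\beta)/\beta$ is nonincreasing, and $I(0)=0$. Hence
$$k(\beta)\le2I(\beta),\qquad I(\beta)\le\max\{1,\beta\}\,I(1). \tag{2.3}$$

We write $I$ and $k$ for the values at the true noise level. The rule (2.1) commutes with rescaling of the data, so the proofs in Sections 3 and 4 take $\sigma=1$, $\mathbb P=\mathbb P_1$ and $\mathbb E=\mathbb E_1$. We also set
$$\tau=D^{-1/2},\qquad q=|d-X|^2/D=2H(X)/D.$$

## 3. Accuracy for general forward maps

The posterior $\rho_\beta$ is easiest to analyze under $\mathbb P_\beta$, where it is the conditional law of $X$. The first lemma transfers such estimates to the true law. It leaves open only the possibility that the rule stops too early, which is excluded on the event
$$\mathcal G=\Big\{\text{for all }\beta\in(0,1]:\quad 2\beta U_\beta\ge D\ \Longrightarrow\ \beta q\ge1-\tau-\tfrac14(1-\beta)\Big\}.$$

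**Lemma 3.1.** *Let Assumption 1 hold with $\sigma=1$, let $D\ge256$, and let $p\in\{1,2\}$. Suppose that*
$$\mathbb E_\beta\big|\beta(H(X)-U_\beta)\big|^p\le a\max\{1,\beta\}\qquad\text{for all }\beta>0. \tag{3.1}$$
*Then $\mathbb E\|\rho_{\hat\beta}-\rho_1\|^p\le\mathbb P(\mathcal G^c)+Ca\tau^p$.*

*Proof.* We have
$$\log\frac{d\mathbb P}{d\mathbb P_\beta}=\frac D2\big(-\log\beta+(\beta-1)q\big).$$
We first bound this likelihood ratio by a number $L(\beta)$ on the event
$$A_\beta=\Big\{q\ge\frac{3/4-\tau}{\beta}+\frac14\Big\}\quad(\beta<1),\qquad A_\beta=\{\beta q\le1+3\tau\}\quad(\beta>1).$$

For $\beta<1$, put $u=(1-\beta)\sqrt D$. The inequality $-\log\beta\le(1-\beta)(1+1/\beta)/2$ shows that we can take
$$\log L(\beta)=\frac{4u-u^2}{8\beta}.$$
This is at most $u-u^2/8$ when $\beta\ge1/2$. When $\beta<1/2$ we have $u\ge\sqrt D/2\ge8$, and it is at most $-D/(64\beta)$.

For $\beta>1$, put $\gamma=1-1/\beta$. Using $\log(1-\gamma)\le-\gamma-\gamma^2/2$, we find on $A_\beta$ that
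$$\log\Big(\beta^3\frac{d\mathbb P}{d\mathbb P_\beta}\Big)\le\Big(\frac D2-3\Big)\log(1-\gamma)+\frac D2(1+3\tau)\gamma\le\frac92-\frac{D\gamma^2}4+\frac32\sqrt D\,\gamma\le 9-\frac{D\gamma^2}{8}.$$
So we can take $L(\beta)=e^9\beta^{-3}e^{-D\gamma^2/8}$.

Set $L(1)=1$ and $\beta_n=1+n\tau$. These bounds, together with $d\gamma=\beta^{-2}d\beta$, give
$$\int_0^\infty\big(L(\beta)\max\{1,\beta\}\big)^{1/p}\,\frac{d\beta}\beta\le C\tau,\qquad \sum_{n\ge0}\beta_nL(\beta_n)\le C. \tag{3.2}$$
For the sum, we compare with the integral of the decreasing function $\beta L(\beta)$ over $(1,\infty)$.

Next we show that the rule does not stop too late. Let $N=\min\{n\ge0:\beta_nq\ge1+\tau\}$. If $N\ge1$, then
$$\beta_Nq\le(1+\tau)\beta_{N-1}q\le1+3\tau,$$
so $A_\beta$ holds for all $1<\beta\le\beta_N$. If $\hat\beta>\beta_N$, then $2\beta_NU_{\beta_N}<D$, and hence $\beta_N(H(X)-U_{\beta_N})>\sqrt D/2$. We split according to the value $n$ of $N$, change measure to $\mathbb P_{\beta_n}$, and apply Markov's inequality with (3.1). This gives
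$$\mathbb P(\hat\beta>\beta_N)\le\sum_{n\ge0}L(\beta_n)\,a\beta_n(2\tau)^p\le Ca\tau^p.$$

On $\mathcal G\cap\{\hat\beta\le\beta_N\}$, the event $A_\beta$ holds for every $\beta$ strictly between $1$ and $\hat\beta$. For $\hat\beta>1$ we just proved this. For $\hat\beta<1$, continuity and the definition of $\mathcal G$ give $A_{\hat\beta}$, and the events $A_\beta$ increase with $\beta\in(0,1)$.

Since $\partial_\beta\rho_\beta=-(H-U_\beta)\rho_\beta$, on the same event we have
$$\|\rho_{\hat\beta}-\rho_1\|\le\int_0^\infty\mathbf 1_{A_\beta}\,\rho_\beta\big[\beta|H-U_\beta|\big]\,\frac{d\beta}\beta .$$
By a change of measure, Jensen's inequality and (3.1),
$$\mathbb E\Big(\mathbf 1_{A_\beta}\,\rho_\beta\big[\beta|H-U_\beta|\big]\Big)^p\le L(\beta)\,a\max\{1,\beta\}.$$
Minkowski's inequality and (3.2) therefore bound the $p$th moment of the integral by $Ca\tau^p$. Outside the event, the distance is at most one. ∎

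**Theorem 3.2.** *Under Assumption 1, for every $\sigma>0$,*
$$\mathbb E\|\rho_{\hat\beta}-\rho^*\|\le C\,\frac{1+I}{\sqrt D}.$$

*Proof.* We may assume $D\ge256$. Let $r=d\rho_\beta/d\mu$ and $\iota=\log r(X)=\Phi_\beta-\beta H(X)$. Under $\mathbb P_\beta$, the variable $\iota$ has mean $I(\beta)$. Its negative part has mean at most $1/e$, because $r\log(1/r)\le1/e$. Moreover,
$$\beta(U_\beta-H(X))=\iota-\mathbb E_\beta[\iota\mid d].$$
By (2.3), condition (3.1) holds with $p=1$ and $a=2(1+I)$.

Let $K=\Phi_1-U_1=D_{KL}(\rho_1\|\rho_0)$, so that $K\ge0$ and $\mathbb EK=I$. Concavity of $\Phi_\beta$ in $\beta$ and $\Phi_0=0$ give
$$\beta U_\beta\le\Phi_\beta\le K+\beta U_1.$$
Thus $\beta\le1$ and $2\beta U_\beta\ge D$ imply $\beta qD\ge D-2K-2|U_1-H(X)|$. Consequently,
$$\mathbb P(\mathcal G^c)\le\mathbb P\big(K+|U_1-H(X)|>\sqrt D/2\big)\le6(1+I)\tau,$$
and Lemma 3.1 applies. ∎

Theorem 3.2 needs no smoothness or identifiability, and it allows multimodal posteriors. It gives a small error only when $D$ is large compared with $I^2$. Section 5 shows that this requirement cannot be removed in general.

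## 4. Accuracy for log-concave problems

**Assumption 2.** The law $\mu$ of $\mathcal F(\xi)$ is log-concave, possibly supported on an affine subspace.

This holds whenever $\mathcal F$ is affine and $\rho_0$ is log-concave, as for Gaussian priors, Laplace priors and uniform priors on convex bodies. We use three standard inequalities. The first two hold because $\rho_\beta$ is $\beta$-strongly log-concave.

* *Brascamp–Lieb inequality* [6]: $\operatorname{Var}_{\rho_\beta}(f)\le\beta^{-1}\rho_\beta[|\nabla f|^2]$.
* *Talagrand's inequality* [16]: $\mathcal W_2(\nu,\rho_1)^2\le2D_{KL}(\nu\|\rho_1)$, where $\mathcal W_2$ is the quadratic Wasserstein distance.
* *Moment comparison* [7]: $\nu[f^4]\le C\nu[f^2]^2$ for every log-concave probability measure $\nu$, in any dimension, and every polynomial $f$ of degree at most two.

The first gives $\beta\Sigma_\beta\preceq\mathrm{Id}$. Hence $\Phi_\beta$ is convex in $d$ and $k\le D$. If $\mathcal F$ is affine, then also $k\le M$. The identity $(k(\beta)/\beta)'=-\mathbb E_\beta\operatorname{tr}\Sigma_\beta^2$ [17] shows that $k(\beta)$ is nondecreasing. For $\sigma=1$ we therefore have
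$$k(\beta)\le k\max\{1,\beta\}\quad(\beta>0),\qquad I(1)-I(\beta)\le\frac k2\log\frac1\beta\quad(\beta\le1). \tag{4.1}$$

### 4.1. Fluctuations of the loss

For a Lipschitz $C^1$ vector field $f$, put $R=\langle Z,f(Z)\rangle-\operatorname{div}f(Z)$. Gaussian integration by parts [20, 3] gives
$$\mathbb ER=0,\qquad \mathbb E\big[R\,|Z|^2/2\big]=\mathbb E\langle f,Z\rangle,\qquad \mathbb ER^2=\mathbb E|f|^2+\mathbb E\operatorname{tr}\big((\nabla f)^2\big).$$
For $\beta\le1$, we apply these identities conditionally on $X$ to $f(z)=m_\beta(X+z)-X$. Write
$$e_\beta=|m_\beta-X|,\qquad R_\beta=\langle Z,m_\beta-X\rangle-\beta T_\beta.$$
Then
$$\mathbb ER_\beta=0,\qquad \mathbb ER_\beta^2\le\mathbb E(e_\beta^2+T_\beta). \tag{4.2}$$
Expanding $2U_\beta=|d-m_\beta|^2+T_\beta$ yields
$$2U_\beta=|Z|^2-2R_\beta+e_\beta^2+(1-2\beta)T_\beta. \tag{4.3}$$

**Lemma 4.1.** *Under Assumptions 1 and 2, for every $\beta>0$,*
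$$k(\beta)/2\le\beta^2\,\mathbb E_\beta V_\beta\le6k(\beta).$$

*Proof.* By scaling, we may take $\beta=1$. Then $\mathbb EV_1=\mathbb E(H(X)-U_1)^2$, and (4.3) reads
$$H(X)-U_1=R_1-\tfrac12(e_1^2-T_1). \tag{4.4}$$
By (4.2), $\mathbb ER_1^2\le2k$. The Brascamp–Lieb inequality for $|x-m_1|^2$ gives $\mathbb E(e_1^2-T_1)^2\le4k$. Hence $\mathbb EV_1\le(\sqrt2+1)^2k\le6k$.

Equation (4.4) also shows that $\mathbb E[R_1\mid d]=0$. Therefore
$$\mathbb E[R_1(H(X)-U_1)]=\mathbb E\big[R_1|Z|^2/2\big]=\mathbb E\langle m_1-X,Z\rangle=\mathbb ET_1=k.$$
The Cauchy–Schwarz inequality gives $k^2\le2k\,\mathbb EV_1$. ∎

### 4.2. Early stopping

The function $\beta U_\beta$ need not be monotone, so we must rule out crossings of the level $D/2$ along the whole path. The information gain can be arbitrarily large compared with $k$, and the argument of Theorem 3.2 is then too weak. We treat moderate and small weights separately. Let
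$$Q_\beta=U_\beta-U_1,$$
which is nonnegative and nonincreasing on $(0,1]$.

**Lemma 4.2.** *Let Assumptions 1 and 2 hold with $\sigma=1$ and $D\ge256$. Then*
$$\mathbb EQ_{1/8}\le23k,\qquad \mathbb E\Phi_{1/2}(d)\le I(1)+D/4.$$
*Moreover, with probability at least $1-Ck/D$,*
$$Q_\beta\le\frac D8\max\{\tau,1-\beta\}\qquad\text{for all }\beta\in[1/8,1]. \tag{4.5}$$

*Proof.* Put $\varphi(\beta)=\mathbb E\Phi_\beta(d)-\beta D/2$ for $\beta\le1$. Since $\mathbb EU_1=D/2$, we have $\varphi'(\beta)=\mathbb EQ_\beta\ge0$. Also $\varphi(1)=I(1)$. This proves the bound on $\mathbb E\Phi_{1/2}$.

Adding independent Gaussian noise of variance $1/\beta-1$ to $d$ turns $\mathbb P$ into $\mathbb P_\beta$. Since $\nabla^2\Phi_\beta\preceq\beta\,\mathrm{Id}$, this raises the mean of $\Phi_\beta$ by at most $(1-\beta)D/2$. Hence $\varphi(\beta)\ge I(\beta)$. By (4.1),
$$\frac1{16}\mathbb EQ_{1/8}\le\int_{1/16}^1\mathbb EQ_\beta\,d\beta\le I(1)-I(1/16)\le\frac k2\log16 .$$
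Thus $\mathbb EQ_{1/8}\le23k$. By Markov's inequality, $Q_{1/8}\le D/64$ outside an event of probability at most $Ck/D$. This gives (4.5) on $[1/8,7/8]$.

Now let $\beta=1-\Delta$ with $0<\Delta\le1/8$. Put $w=\mathcal W_2(\rho_\beta,\rho_1)$ and $S=e_1^2+T_1$, so that $\mathbb ES=2k$. The sum of the two KL divergences between $\rho_\beta$ and $\rho_1$ equals $\Delta Q_\beta$. Talagrand's inequality gives
$$w^2\le2\Delta Q_\beta\le Q_\beta/4 .$$
Centering the two variables in any coupling shows that
$$w^2\ge|m_\beta-m_1|^2+\big(\sqrt{T_\beta}-\sqrt{T_1}\big)^2.$$
So the vector $(e_\beta,\sqrt{T_\beta})$ is within distance $w$ of $(e_1,\sqrt{T_1})$. It follows that
$$(e_\beta^2-T_\beta)-(e_1^2-T_1)\le2w\sqrt S+w^2,\qquad e_\beta^2+T_\beta\le2S+2w^2. \tag{4.6}$$

Subtracting (4.3) at $1$ from (4.3) at $\beta$, and using $1-2\beta=-1+2\Delta$, we obtain
$$2Q_\beta\le2(R_1-R_\beta)+2w\sqrt S+(1+4\Delta)w^2+4\Delta S.$$
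Here $2w\sqrt S\le Q_\beta/2+4\Delta S$ and $(1+4\Delta)w^2\le Q_\beta/2$. Absorbing these terms leaves
$$Q_\beta\le2(R_1-R_\beta)+8\Delta S. \tag{4.7}$$
Taking expectations gives $\mathbb EQ_\beta\le2k$, and so $\mathbb Ew^2\le k/2$. By (4.2) and (4.6), $\mathbb ER_\beta^2\le5k$.

Consider the dyadic values $\Delta=2^{-j}\in[\tau,1/8]$. By (4.7), we have $Q_{1-\Delta}\le\Delta D/16$ for all of them, unless $S>D/256$ or $|R_1-R_{1-\Delta}|>\Delta D/64$ for one of them. These exceptions have total probability at most
$$\frac{Ck}D+\sum_\Delta\frac{Ck}{\Delta^2D^2}\le\frac{Ck}D .$$
For general $\beta\in[7/8,1]$, round $\max\{\tau,1-\beta\}$ up to a dyadic value. This at most doubles it, and monotonicity of $Q_\beta$ gives (4.5). ∎

The interval $(0,1/8]$ contains infinitely many scales. We will control all of them by the single random variable $\Phi_{1/2}(d)$. The next lemma adapts the convexity argument that compares the entropy of a log-concave density with its maximum (see [5]), with $k$ taking the place of the dimension.

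**Lemma 4.3.** *Under Assumptions 1 and 2, for all $x\in\mathbb R^D$, $\beta>0$ and $0\le v\le1/\beta$,*
$$\mathbb E\,\Phi_\beta(x+\sqrt v\,Z)\ge I(\beta)-k(\beta)+\beta vD/2 .$$

*Proof.* First let $v=1/\beta$, and put $d=X+\sqrt v\,Z$. By convexity,
$$\Phi_\beta(x+\sqrt v\,Z)\ge\Phi_\beta(d)+\beta\langle d-m_\beta,x-X\rangle .$$
We have $\mathbb E_\beta(d-m_\beta)=0$ and
$$\beta\,\mathbb E_\beta\langle d-m_\beta,X\rangle=\beta\,\mathbb E_\beta\langle X-m_\beta,X\rangle=k(\beta).$$
Taking expectations proves the claim in this case. Reducing the variance from $1/\beta$ to $v$ lowers the left side by at most $(1-\beta v)D/2$, because $\nabla^2\Phi_\beta\preceq\beta\,\mathrm{Id}$. ∎

**Lemma 4.4.** *Let Assumptions 1 and 2 hold with $\sigma=1$ and $D\ge256$. Then*
$$\mathbb P\big(2\beta U_\beta\ge D\text{ for some }\beta\le1/8\big)\le C(1+k)/D .$$

*Proof.* Fix $d$ and $\beta\le1/8$, and put $\theta=2\beta$ and $s=1/\beta-2$. Noise of variance $1/\beta$ can be added to a sample from $\mu$ in two stages, with variances $2$ and $s$. Let $Y$ be the intermediate value, conditioned on the final value being $d$. Its density is proportional to
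$$\exp\big(-\Phi_{1/2}(y)-|y-d|^2/(2s)\big).$$
Conditioning also on the initial value gives the representation
$$Y=(1-\theta)X'+\theta d+\sqrt{2(1-\theta)}\,Z', \tag{4.8}$$
where $X'\sim\rho_\beta$ and $Z'$ is an independent standard Gaussian vector.

Integration by parts against the density of $Y$, followed by (4.8), gives
$$\mathbb E_Y\langle\nabla\Phi_{1/2}(Y),d-Y\rangle=\frac{\mathbb E_Y|Y-d|^2}s-D=(1-\theta)(2\beta U_\beta-D).$$
By convexity, the left side is at most $\Phi_{1/2}(d)-\mathbb E_Y\Phi_{1/2}(Y)$. Lemma 4.3, applied to (4.8) conditionally on $X'$, gives
$$\mathbb E_Y\Phi_{1/2}(Y)\ge I(1/2)-k+(1-\theta)D/2 .$$
Since $\theta\le1/4$, the event in the statement implies
$$\Phi_{1/2}(d)\ge I(1/2)-k+3D/8. \tag{4.9}$$

To bound the probability of (4.9), write
$$G_1=\mathbb E[\Phi_{1/2}(d)\mid X]-I(1/2)+k-D/4,\qquad G_2=\Phi_{1/2}(d)-\mathbb E[\Phi_{1/2}(d)\mid X].$$
Then (4.9) says that $G_1+G_2\ge D/8$. Lemma 4.3 with $v=1$ gives $G_1\ge0$. Lemma 4.2 and (4.1) give $\mathbb EG_1\le2k$. The Gaussian Poincaré inequality gives
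$$\mathbb EG_2^2\le\tfrac14\mathbb E|d-m_{1/2}|^2\le\tfrac12\mathbb EU_{1/2}\le\tfrac12(D/2+23k)\le CD.$$
The inequalities of Markov and Chebyshev finish the proof. ∎

### 4.3. Matching upper and lower bounds

**Theorem 4.5.** *Under Assumptions 1 and 2, for every $\sigma>0$,*
$$\mathbb E\|\rho_{\hat\beta}-\rho^*\|^2\le C\,\frac{1+k}D .$$

*Proof.* We may assume $D\ge256$. By Lemma 4.1 and (4.1), condition (3.1) holds with $p=2$ and $a=6k$.

By Lemmas 4.1, 4.2 and 4.4, the following hold outside an event of probability at most $C(1+k)/D$: we have $|H(X)-U_1|\le\sqrt D/4$, the bound (4.5) is valid, and $2\beta U_\beta<D$ for all $\beta\le1/8$. In that case, any $\beta\le1$ with $2\beta U_\beta\ge D$ satisfies
$$D\le\beta qD+2|H(X)-U_1|+2Q_\beta\le\beta qD+\tfrac34\sqrt D+\tfrac14(1-\beta)D.$$
So $\mathcal G$ holds, and Lemma 3.1 applies. ∎

**Theorem 4.6.** *Let Assumptions 1 and 2 hold, and suppose that $k_0=k(1/\sigma_0^2)\ge1$. For every method $\hat\rho$ there is a noise variance $\sigma^2\in\{e^{-\tau}\sigma_0^2,\ \sigma_0^2,\ e^{\tau}\sigma_0^2\}$ at which*
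$$\mathbb E\|\hat\rho-\rho^*\|^2\ge c\,\frac{k_0}D .$$

*Proof.* Take $\sigma_0=1$, and let $p_\beta$ be the density of $d$ under $\mathbb P_\beta$. For each value of $d$, choose $b=e^\tau$ if $U_1\le D/2$, and $b=e^{-\tau}$ otherwise. By concavity of $\Phi_\beta$ in $\beta$,
$$\frac{p_b(d)}{p_1(d)}\ge b^{D/2}e^{-(b-1)U_1}\ge\exp\Big(-\frac D2(b-1-\log b)\Big)\ge e^{-1/2}.$$
The sum of the mean squared errors at the three noise levels is therefore at least
$$e^{-1/2}\,\mathbb E_1\big(\|\hat\rho-\rho_1\|^2+\|\hat\rho-\rho_b\|^2\big)\ge\tfrac14\,\mathbb E_1\|\rho_b-\rho_1\|^2. \tag{4.10}$$

Fix $d$, and draw $x',x''$ independently from $\rho_1$. The quadratic polynomial $H(x')-H(x'')$ has second moment $2V_1$. By moment comparison and the Paley–Zygmund inequality, its absolute value is at least $\sqrt{V_1}$ with probability at least $c$.

Let $r=d\rho_b/d\rho_1$. Since $|b-1|\ge\tau/2$, on that event
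$$|\log r(x')-\log r(x'')|\ge\tau\sqrt{V_1}/2.$$
Thus $|r-1|\ge1-\exp(-\tau\sqrt{V_1}/4)$ at one of the two points. Consequently,
$$\|\rho_b-\rho_1\|^2\ge c\min\{1,V_1/D\}. \tag{4.11}$$

Finally, the Brascamp–Lieb inequality gives $V_1\le2U_1=\mathbb E_1[|Z|^2\mid d]$. Hence
$$\mathbb E_1(V_1-3D)_+\le\mathbb E(|Z|^2-3D)_+\le\frac{\mathbb E(|Z|^2-D)^2}{8D}=\frac14 .$$
Lemma 4.1 now gives $\mathbb E_1\min\{V_1,3D\}\ge k_0/2-1/4\ge k_0/4$. Combining this with (4.10) and (4.11) proves the theorem. ∎

At the three noise levels in Theorem 4.6, the effective dimension is within a factor $e$ of $k_0$. The two theorems therefore determine the local minimax error of every log-concave problem with $k\ge1$, up to universal constants. For an affine forward map with $M$ parameters and a log-concave prior, the mean squared error of (2.1) is at most $CM/D$ at every signal-to-noise ratio.

## 5. Examples

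The first example shows that Theorem 3.2 cannot be improved. The second concerns the rule of [23].

### 5.1. 1D diffusion equation with unknown diffusivity and sources

We first quantify how well a weak source at a random location imitates noise.

**Lemma 5.1.** *Let $0\le a\le1$, and let $P$ be the law of $x+Z$ in $\mathbb R^n$, where $x$ is uniform on the $2n$ signed coordinate vectors of length $a$ and independent of the standard Gaussian vector $Z$. Then*
$$D_{KL}\big(P\,\|\,\mathcal N(0,(1+a^2/n)\mathrm{Id})\big)\le a^8/n .$$

*Proof.* Put $v=a^2/n$ and $\omega=(1+v)/(1+2v)\le1$. Let $\phi$ be the standard Gaussian density, and let $g$ be the density of $\mathcal N(0,(1+v)\mathrm{Id})$. For $|x|=|x'|=a$, completing the square gives
$$\int\frac{\phi(y-x)\phi(y-x')}{g(y)}\,dy=\Big(1+\frac{v^2}{1+2v}\Big)^{n/2}\exp\Big(\omega\langle x,x'\rangle-\frac{a^2v}{1+2v}\Big).$$
For independent $x,x'$ as in the statement, $\mathbb E e^{\omega\langle x,x'\rangle}=1+(\cosh(\omega a^2)-1)/n$. We use $D_{KL}\le\log(1+\chi^2)$ and the bound $\cosh t\le1+t^2/2+t^4/20$ for $|t|\le1$. They give
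$$D_{KL}\le\frac{a^4}{2n}\Big(\omega^2-\frac1{1+2v}\Big)+\frac{a^8}{20n}\le\frac{a^4v^2}{2n}+\frac{a^8}{20n}\le\frac{a^8}n. \qquad ∎$$

Fix integers $J\ge64$ and $D\ge J^{10}$, and set
$$\delta=J/\sqrt D,\qquad B=\lfloor\sqrt D/J^5\rfloor.$$
Place sensors at $n/(D+1)$, $1\le n\le D$. Divide their indices into $\lfloor D/B\rfloor$ blocks with sizes $B_r\in[B,2B]$. Fix an odd function $\psi\in C_c^\infty(-1/2,1/2)$ with $\psi(1/4)=1$, and consider
$$-\kappa u''(x)=-\sum_r\sqrt{B_r}\,(D+1)^2\,\psi''\big((D+1)x-\theta_r\big),\qquad u(0)=u(1)=0. \tag{5.1}$$
The unknowns are the diffusivity $\kappa>0$ and the source positions $\theta_r\in[1/2,D+1/2]$. The forward map returns the sensor values. It is smooth, with components
$$\mathcal F_n(\kappa,\theta)=\kappa^{-1}\sum_r\sqrt{B_r}\,\psi(n-\theta_r).$$

Under the prior, the unknowns are independent. We set $\kappa=(j\delta)^{-1/2}$ with $j$ uniform on $\{1,\dots,J\}$. The position $\theta_r$ is uniform on the points $n\pm1/4$ with $n$ in block $r$. The candidate noise variances are $\sigma_i^2=1+i\delta$ for $1\le i\le J$.

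**Theorem 5.2.** *For $J\ge64$ and $D\ge J^{10}$, problem (5.1) with this prior has at most $1+2J^5\sqrt D$ unknowns, and $I\le J^2\sqrt D/2$ at every $\sigma_i$. For every method $\hat\rho$ there is an $i$ such that, at noise level $\sigma_i$,*
$$\mathbb E\|\hat\rho-\rho^*\|\ge1-8/J .$$
*The same bound holds for the marginal distributions of $\kappa$.*

*Proof.* The count of unknowns follows from $B\ge\sqrt D/(2J^5)$. Given $j$, the blocks of $X$ are independent, and block $r$ is a uniformly chosen signed coordinate vector of length $\sqrt{j\delta B_r}$. Thus $|X|^2=j\delta D\le J^2\sqrt D$. The I-MMSE formula gives $I\le\mathbb E|X|^2/(2\sigma_i^2)$, which proves the bound on $I$.

Let $P_{ij}$ be the law of $d$ given $j$ at noise level $\sigma_i$. Let $G_{i+j}=\mathcal N(0,(1+(i+j)\delta)\mathrm{Id})$. After dividing by $\sigma_i$, Lemma 5.1 applies to each block with $a^2=j\delta B_r/\sigma_i^2\le2/J^3$. Hence
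$$D_{KL}(P_{ij}\|G_{i+j})\le\sum_r(J\delta)^4B_r^3\le4(J\delta)^4B^2D\le4/J^2 .$$
By Pinsker's inequality, $\|P_{ij}-G_{i+j}\|\le\sqrt2/J$.

When $i$ is known, $j$ can be recovered. Let $j_i(d)$ be the integer nearest to $(|d|^2/D-\sigma_i^2)/\delta$. Under $G_{i+j}$, the variance of $|d|^2/D$ is at most $8/D$. Chebyshev's inequality gives
$$P_{ij}\big(j_i(d)\ne j\big)\le32/J^2+\sqrt2/J. \tag{5.2}$$

When $i$ is unknown, it cannot. Draw $\hat\kappa$ from the $\kappa$-marginal of $\hat\rho$, and put $\hat\jmath=1/(\delta\hat\kappa^2)$. The law $G_{i+j}$ depends only on the sum $i+j$, which takes $2J-1$ values. For a fixed sum, the events $\{\hat\jmath=j\}$ are disjoint. Therefore
$$\frac1{J^2}\sum_{i,j}P_{ij}(\hat\jmath=j)\le\frac2J+\frac{\sqrt2}J. \tag{5.3}$$

At noise level $\sigma_i$, compare the masses that $\rho^*$ and $\hat\rho$ give to the set $\{1/(\delta\kappa^2)=j_i(d)\}$. This yields
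$$\mathbb E\|\hat\rho-\rho^*\|\ge\mathbb P\big(j=j_i(d)\big)-\mathbb P\big(\hat\jmath=j_i(d)\big)\ge1-2\,\mathbb P\big(j\ne j_i(d)\big)-\mathbb P(\hat\jmath=j).$$
By (5.2) and (5.3), the average of the right side over $i$ is at least
$$1-64/J^2-(2+3\sqrt2)/J\ge1-8/J. \qquad ∎$$

For fixed $J$, this problem is heavily overdetermined, and its noise variance is known in advance to relative accuracy $O(D^{-1/2})$. Even so, no method recovers the posterior of the diffusivity at all the candidate noise levels.

We can now state the worst-case rates. Define
$$\mathcal E_p(D,\mathcal I)=\sup_{(\rho_0,\mathcal F)}\ \inf_{\hat\rho}\ \sup_{\sigma:\ I(1/\sigma^2)\le\mathcal I}\mathbb E\|\hat\rho-\rho^*\|^p,$$
where the first supremum is over problems with $D$ observations that satisfy Assumption 1. Let $\mathcal E_p^{\rm lc}$ be the same quantity for problems that also satisfy Assumption 2.

**Corollary 5.3.** *There is a universal $D_0$ such that, for $D\ge D_0$ and $\mathcal I\ge2$, up to universal constant factors,*
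$$\mathcal E_1(D,\mathcal I)\asymp\mathcal E_2(D,\mathcal I)\asymp\min\Big\{1,\frac{\mathcal I}{\sqrt D}\Big\},\qquad \mathcal E^{\rm lc}_2(D,\mathcal I)\asymp\min\Big\{1,\frac{\mathcal I}{D}\Big\}.$$

*Proof.* The upper bounds follow from Theorems 3.2 and 4.5, together with $k\le2I$ and $\mathcal E_2\le\mathcal E_1$.

For the general lower bound, take problem (5.1) with $J=64$. Its information gain is at most $C_0\sqrt D$ with $C_0=2048$. Every method has mean squared error at least $(7/8)^2>3/4$ at some $\sigma_i$. The proof of this uses only the output $\hat\jmath$, so it remains valid on a larger parameter space.

Add a parameter value $\xi^\circ$, and define a new prior that draws from the old one with probability
$$\eta=\min\{1,\mathcal I/(2C_0\sqrt D)\}$$
and equals $\xi^\circ$ otherwise. By the chain rule, the new information gain is at most $\log2+\eta C_0\sqrt D\le\mathcal I$.

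The distance between the new and old posteriors is the posterior mass of $\xi^\circ$. For data generated by the old problem, its expectation tends to zero as $|\mathcal F(\xi^\circ)|\to\infty$, at each $\sigma_i$, by dominated convergence. If $\mathcal F(\xi^\circ)$ is far enough away, every method therefore has mean squared error at least $\eta/2$ at some $\sigma_i$.

For the log-concave lower bound, take $\mu=\mathcal N(0,\lambda\,\mathrm{Id})$ with $\lambda=\min\{1,\mathcal I/D\}$. Then
$$k(1)=\frac{D\lambda}{1+\lambda}\ge\tfrac12\min\{D,\mathcal I\}\ge1,\qquad I(\beta)\le\frac{\beta\lambda D}2\le\mathcal I\quad(\beta\le2),$$
and Theorem 4.6 applies. ∎

### 5.2. Gaussian location model

Let $\xi\sim\mathcal N(0,1)$ and $d_n=\xi+\sigma Z_n$ for $1\le n\le D$. Put $W^*=1/(2\sigma^2)$, and let $\bar\xi_W$ be the posterior mean at weight $W$. In this model, the rule of [23, Section 7] chooses $W_{\rm opt}$ to minimize
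$$\Big|\frac1D\sum_n(\bar\xi_W-d_n)\Big|+\bigg|\Big(\frac1{D-1}\sum_n(\bar\xi_W-d_n)^2\Big)^{1/2}-\sigma\bigg| \tag{5.4}$$
over a grid with endpoints $W^*/T$ and $TW^*$. It then returns the weight
$$\frac{S_0W^*+(D-1)W_{\rm opt}}{S_0+D-1},$$
where $T>1$ and $S_0\ge1$ are fixed.

**Proposition 5.4.** *In this model, with $\sigma$ fixed and $D\to\infty$, the distance between the resulting Gibbs posterior and $\rho^*$ converges in probability to $\|\mathcal N(0,1)-\mathcal N(0,1/T)\|>0$.*

*Proof.* Let $\bar d$ and $s^2$ be the sample mean and variance. The Gibbs posterior is Gaussian with variance $1/(1+2WD)$, and
$$b:=|\bar\xi_W-\bar d|=|\bar d|/(1+2WD).$$
The objective (5.4) equals
$$b+\Big|\sqrt{s^2+Db^2/(D-1)}-\sigma\Big|.$$
Uniformly over the grid, $b=O_{\mathbb P}(1/D)$, while $s\to\sigma$. On this range, the Lipschitz constant of the second term as a function of $b$ tends to zero in probability. With probability tending to one, the objective is therefore strictly increasing in $b$, and $W_{\rm opt}=TW^*$.

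It follows that the ratio of the two posterior variances tends to $1/T$. Their means differ by $O_{\mathbb P}(1/D)$, which is negligible compared with their standard deviations. ∎

For the value $T=50$ suggested in [23], the limit is about $0.73$. In the same model $k\le1$, so the rule (2.1) has mean squared error $O(1/D)$ without using $\sigma$.

## 6. Conclusion

We have determined how accurately the weight of the Gibbs posterior can be chosen from data, for the squared loss, Gaussian noise of unknown variance and a correctly specified prior. One stopping rule, based on the posterior average of the loss, is optimal up to constants in two senses. It attains the worst-case rate over all problems with a given bound $\mathcal I\ge2$ on the information gain, and it attains the local minimax rate of each log-concave problem with effective dimension at least one. In the worst case, the number of observations required is quadratic in the information gain for general problems and linear for log-concave ones. We have not treated non-Gaussian noise, misspecified priors, or the effect of particle and surrogate errors on the stopping rule.
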